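# Reading Estimability off a Path Diagram

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A linear structural equation model (SEM) expresses each variable as a linear function of some others plus an error term. Its path diagram records which coefficients and error covariances are non-zero. An investigator who accepts a diagram usually wants the coefficient on some edge, or the total effect of one variable on another. Spirtes, Richardson, Meek, Scheines and Glymour (1998) used d-separation to say when a single regression estimates a coefficient. They left open their question (d), which asks when any function of the sample covariance matrix does so.

This paper takes up three problems raised by that question.

- **Which quantities can be estimated uniformly?** The required sample size may depend on how nearly collinear the measured variables are. It should not depend on further assumptions, such as the strength of an instrument.
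- **When a quantity cannot be so estimated, can the data at least bound it?** If not, every valid confidence interval has infinite expected length.
- **Can the answers be read efficiently from the diagram?**

The answers turn on one graphical configuration, which I call a knot. For acyclic diagrams with arbitrary latent variables and correlated errors, I prove that a coefficient or total effect is uniformly estimable exactly when no knot obstructs it. The test takes polynomial time and yields an estimator made of successive regressions. The quantity is bounded exactly when no *tight* knot obstructs it. This second criterion is also complete for cyclic diagrams with correlated errors and no latent variables, once the ways of reversing their cycles are taken into account. In both classes, deciding boundedness is coNP-complete.

Section 2 gives examples and discusses earlier work. Section 3 states the criteria, section 4 applies them, and section 5 says what remains open. The proofs are in section 6.

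## 2. Problems in Estimating a Structural Coefficient

### 2.1. Identification and Estimation

In the diagram

$$W \to X \to Y, \qquad X \leftrightarrow Y \tag{A}$$

the coefficient β on X → Y equals Cov(W,Y)/Cov(W,X). The denominator can be arbitrarily small even when the variables are far from collinear, and no sample size suffices for all such models. Compare

$$W \to Z \to X \to Y, \qquad W \leftrightarrow X, \qquad W \leftrightarrow Y. \tag{B}$$

No regression of Y on X and other variables has β as its coefficient throughout this model. Let a and c be the coefficients of Z when X and Y, respectively, are regressed on {Z,W}. Then β = c/a, which has the same defect. But it is also true that

$$\beta = \frac{\mathrm{Cov}(Y-cZ,\;X-aZ)}{\mathrm{Var}(X-aZ)},$$

and this denominator is positive at every positive definite covariance matrix. So the defect can be removed in (B), although it cannot be removed in (A). The first problem is to tell such cases apart.

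### 2.2. Bounds Without Identification

Let T be latent in

$$X \to A \to B \to Y, \qquad X \leftrightarrow Y, \qquad T \to A,\quad T \to B,\quad T \to Y. \tag{C}$$

The total effect of X on Y turns out not to be uniformly estimable. It is nevertheless bounded in terms of the measured covariances, with no assumption about the strength of confounding. If T is replaced by unrestricted correlations among the errors of A, B and Y, the bound disappears. Spirtes et al. observed that latent causes and correlated errors need not generate the same covariance matrices. Here the difference decides whether a finite confidence interval can be guaranteed.

### 2.3. Earlier Work

The closest result is due to Drton, Foygel and Sullivant (2011). For diagrams without latent variables, they determined when the *entire* parameter vector is identified at every parameter value. In the terminology below, the diagram must be acyclic and have no knot with more than one vertex. Their theorem does not say which individual quantities survive when this condition fails.

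In acyclic diagrams without latent variables, knots correspond to the C-trees of Shpitser and Pearl (2006). The largest knot with a given root is the reachable closure used by Shpitser, Evans and Richardson (2018). My estimator iterates the decomposition of Tian (2005). The cancellation in Lemma 7 extends the constructions of Drton et al. and of Shpitser and Pearl. Reversing cycles by permuting equations is taken from Lacerda et al. (2008).

Most later work concerns *generic* identification, which disregards a null set of parameters (Foygel, Draisma and Drton 2012; Barber et al. 2022; Hochsprung et al. 2026). That notion does not distinguish (A) from (B). The link between unbounded parameters and unbounded confidence intervals is due to Gleser and Hwang (1987) and Dufour (1997). Bounds arising from latent structure are familiar from errors-in-variables models (Klepper and Leamer 1984). Bellot (2026) also proposes a graphical criterion for linear causal bounds; I have not been able to compare it in detail with Theorem 2.

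## 3. Linear Structural Equation Models and Knots

A path diagram G has a set **V** of n vertices and has m edges, directed or double-headed. A subset **O** of the vertices is **measured**, and the rest are **latent**. Every vertex is its own ancestor and descendant.

A **SEM with diagram G** consists of equations $Lx=\varepsilon$. The matrix L is invertible and has unit diagonal. For U ≠ V, $L_{VU}\ne0$ exactly when U → V. The errors are Gaussian with mean zero and positive definite covariance Ω, and for U ≠ V, $\Omega_{UV}\neq0$ exactly when U ↔ V. No stability condition is imposed on cycles. A **sub-model** is defined in the same way, except that edges may carry the value zero.

For a model M, let Σ(M) be the covariance matrix of the measured variables. Let κ(M) be the ratio of its largest eigenvalue to its smallest.

Fix distinct measured vertices X and Y. A **target** θ is one of two quantities:

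- the **coefficient** $-L_{YX}$ on an edge X → Y;
- the **total effect** $(L^{-1})_{YX}/(L^{-1})_{XX}$, considered in models where the denominator is non-zero.

The denominator is 1 in an acyclic diagram. Coefficients on edges with a latent endpoint need no discussion, since rescaling that endpoint makes them arbitrarily large without changing Σ.

The target is **estimable** if there are estimators $\hat\theta_N$, based on N independent observations, such that for all k and δ > 0,

$$\sup_{\kappa(M)\le k} P_M\big(|\hat\theta_N-\theta(M)|>\delta\big)\longrightarrow 0 .$$

It is **bounded** if $\sup_{\kappa(M)\le k}|\theta(M)|<\infty$ for all k. Both suprema are over SEMs with diagram G.

The **family** of a latent vertex consists of that vertex and its children. A **link** is a pair of vertices that are joined by a double-headed arrow or belong to a common family. A **knot** with **root** R, where R is measured, is a set **K** of vertices containing R such that

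1. every member of **K** has a directed path to R inside **K**, and
2. the links between members of **K** connect **K**.

The knot is **tight** if it can be connected using its double-headed arrows and at most one link from each family. A family may supply a link even if its latent vertex is outside **K**.

A knot **obstructs the coefficient** on X → Y if its root is Y and it contains X or a child of X other than Y. A knot **obstructs the total effect** of X on Y if it contains X, its root R is not an ancestor of X, and some directed path from R to Y meets the knot only in R. This **exit path** may have length zero. In an acyclic diagram, the conditions on R say just that R ≠ X and R is an ancestor of Y.

**Theorem 1:** If G is acyclic, the following are equivalent.

(i) No knot obstructs θ.

(ii) There is a rational function h, defined at every positive definite matrix, such that h(Σ(M)) = θ(M) in every sub-model M.

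(iii) θ is estimable.

(iv) Any two sub-models with the same Σ have the same θ.

Condition (i) can be tested in time $O(n^2(n+m))$. When it holds, there is an estimator with error $O_P(N^{-1/2})$ uniformly over κ(M) ≤ k.

Cycles require a few more definitions. A variable U **appears** in equation C if U = C or U → C. Let μ be a permutation of **V** such that μ(C) appears in equation C for every C. Solving each equation C for μ(C) gives a **reorientation** of G. The parents of μ(C) in this diagram are the other variables appearing in equation C, and μ(C) ↔ μ(D) exactly when C ↔ D. An acyclic diagram is its own only reorientation.

A **mediator** is a descendant of X that has a directed path to Y avoiding X. Thus Y is a mediator if it descends from X. The coefficient on X → Y is **exposed to feedback** if Y lies on a directed cycle. The total effect is exposed to feedback if some mediator is an ancestor of X.

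**Theorem 2:** If G is acyclic or has no latent variables, the following are equivalent.

(i) θ is not exposed to feedback, and no reorientation of G has a tight knot that obstructs θ.

(ii) θ is bounded.

(iii) For every 0 < α < 1 and N ≥ |**O**|, there is an almost surely finite confidence interval for θ with coverage at least 1 − α in every SEM with diagram G.

If (i) fails in any path diagram whatever, then every interval with that coverage is infinite with positive probability, in every SEM and at every sample size.

The negative results are proved by approximation, so they persist on any dense subset of the parameter space. In particular, assuming faithfulness changes neither criterion.

## 4. Applications

### 4.1. Acyclic Diagrams Without Latent Variables

Without latent variables every knot is tight, so the two theorems give a dichotomy.

**Corollary:** In an acyclic diagram without latent variables, every target is either estimable at the uniform rate $N^{-1/2}$ or not bounded.

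In (A), the knot {X,Y} obstructs β. In (B), a knot with root Y and another member must contain W, and hence Z. But Z has no links, so β is estimable.

This criterion is strictly more generous than nonparametric identification. Consider X → A → Y ← B with X ↔ B ↔ A. Every knot is a single vertex, so the total effect is estimable. Yet {X,A,B} and {A,B} form a hedge, so the interventional distribution is not nonparametrically identified (Shpitser and Pearl 2006).

### 4.2. Latent Variables and Correlated Errors

In (C), the only link at X joins it to Y. An obstructing knot must therefore have root Y and contain X, A and B. The set {X,A,B,Y} is such a knot. No such knot is tight, because one link from the family of T cannot attach both A and B to Y. So the effect is bounded but not estimable. Replacing T by double-headed arrows makes the knot tight.

By contrast, suppose X → Y and some latent variable is a parent of both. Then {X,Y} is a tight knot, however many instruments and proxies the diagram contains. Such variables can give generic identification, but they cannot make this coefficient bounded.

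### 4.3. Feedback

Cycles can produce bounds without identification even when all variables are measured. Consider

$$A\to C\rightleftarrows D,\qquad C\to Y\leftarrow D,\qquad D\leftrightarrow A\leftrightarrow Y.$$

Apart from its own equation, A appears only in equation C, whose error is uncorrelated with all the others. Hence in both reorientations the only knot with root Y is {Y}, and the coefficient on D → Y is bounded.

For generic Σ, however, almost any value δ of the coefficient on C → D fits. The coefficient on D → Y is then

$$r_D+r_A\,\frac{\mathrm{Cov}(A,D-\delta C)}{\mathrm{Var}(D-\delta C)},$$

where $r_A$ and $r_D$ come from regressing Y on {A,C,D}. This varies with δ.

Theorem 2 also shows that the regression criterion in section 4.4(a) of Spirtes et al. needs the proviso that Y lies on no cycle. In X → Y ⇄ A, regressing Y on X gives the coefficient divided by one minus the loop gain.

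### 4.4. The Cost of Applying the Criteria

Knots with a common root are closed under union, which is why Theorem 1 gives a fast test. Tight knots are not, and neither are knots taken from different reorientations.

**Theorem 3:** Deciding whether a target is bounded is coNP-complete, both for acyclic diagrams and for diagrams without latent variables. This holds for coefficients and for total effects. In the acyclic case it holds even when all errors are independent and no latent variable has a parent.

## 5. Conclusion

In an acyclic path diagram, each coefficient or total effect between measured variables is estimable, merely bounded, or unbounded, and knots determine which. This answers question (d) of Spirtes et al. for acyclic diagrams when consistency is required uniformly, or at every parameter value including zeros.

The results do not characterize generic identification. Two cyclic cases also remain open. I have no complete criterion for estimability in cyclic diagrams. When cycles and latent variables occur together, I have proved the boundedness condition necessary but not sufficient.

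## 6. Proofs of Main Results

I first construct a line of models from any obstructing knot. Two choices of errors on that line give the negative halves of Theorems 1 and 2. The positive halves are proved by deleting equations until a knot remains.

If Y is not a descendant of X, the total effect is zero, and it is neither obstructed nor exposed. So assume that Y descends from X.

A **strong component** is a maximal set of mutual ancestors. The non-trivial cycles of a permutation μ are reversed directed cycles of G, so μ preserves strong components. Hence every arrow of a reorientation runs from an ancestor to a descendant in G. Since G is in turn a reorientation of the new diagram, the two have the same ancestor relation.

A **system** is a pair (L,Ω) having the zeros required by G, with L invertible, Ω positive semidefinite, and the measured covariance positive definite. The diagonal of L is unrestricted. Every system is a limit of pairs in which Ω is positive definite, all permitted entries are non-zero, and $(L^{-1})_{XX}\neq0$. Dividing the equations by their diagonal entries turns these pairs into SEMs with diagram G. In any system, $(L^{-1})_{UC}=0$ unless C is an ancestor of U.

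Let **B** be {Y} if θ is a coefficient, and the set of mediators if θ is a total effect. Let f be column X of L with the entries outside the rows **B** replaced by zero.

**Lemma 1:** Suppose θ is not exposed to feedback. Then **B** is a union of strong components, and

$$\theta(L)=-(L_{\mathbf{BB}}^{-1}L_{\mathbf{B}X})_Y=-(L^{-1}f)_Y$$

extends θ continuously to all systems and is unchanged by rescaling equations. If θ is a total effect, then $(L^{-1})_{YC}=\theta(L)(L^{-1})_{XC}$ for every C in the strong component of X.

**Proof.** For a coefficient, {Y} is a strong component and both expressions equal $-L_{YX}/L_{YY}$.

For a total effect, the strong component of a mediator avoids X, and so consists of mediators. Thus $L_{\mathbf{BB}}$ is block triangular with invertible diagonal blocks. Every variable appearing in an equation of **B** is X, a mediator, or a non-descendant of X.

The vector $u=L^{-1}e_C$ vanishes on non-descendants of X, so $L_{\mathbf{BB}}u_{\mathbf B}+L_{\mathbf BX}u_X=0$. This proves the last claim, and the case C = X shows that θ(L) is the total effect. Finally, $w=L^{-1}f$ vanishes on X and its non-descendants, so $L_{\mathbf{BB}}w_{\mathbf B}=L_{\mathbf BX}$. ∴

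Suppose that θ is not exposed, and that a knot **K** with root R obstructs it in some reorientation. Index the equations by the variables they are solved for, and put **K′** = **K** \ {R}. For each U ≠ R, let $Z_U$ be the space of vectors in $\mathbb R^{\mathbf K}$ that sum to zero and vanish outside U and its children.

Choose $z^U\in Z_U$ for each U ≠ R, and define a matrix $L_t$ by these equations:

- $\sum_{U\ne R} z^U_V\,x_U=\varepsilon_V$ for V in **K′**;
- $x_R+t\sum_{U\ne R} z^U_R\,x_U=\varepsilon_R$;
- $x_V=\varepsilon_V$ for V outside **K**, except that a vertex on the exit path also receives its predecessor on that path with coefficient 1.

Each $z^U$ sums to zero, so $L_t=(I-t\,e_R\mathbf 1_{\mathbf K'}^{\top})L_0$. If $L_0$ is invertible, it follows that

$$L_t^{-1}=L_0^{-1}(I+t\,e_R\mathbf 1_{\mathbf K'}^{\top}). \tag{1}$$

Say that a property holds for **generic** z if it holds outside a proper algebraic subset of $\prod_U Z_U$.

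**Lemma 2:** For generic z, the matrix $L_0$ is invertible with non-zero diagonal, and $\theta(L_t)=ct$ for some c ≠ 0.

**Proof.** For U in **K′**, let U⁺ be the next vertex on a shortest directed path from U to R inside **K**. Take $z^U=e_U-e_{U^+}$, and let the remaining $z^U$ be zero. Then $L_0$ is unit triangular in a suitable order. Hence for generic z it is invertible, its diagonal is non-zero, and $(L_0^{-1})_{XX}\ne0$.

For a coefficient, $\theta(L_t)=-t\,z^X_Y$. The vector $z^X$ may be supported on Y and at least one other vertex, so $z^X_Y\neq0$ generically.

For a total effect, the construction gives $(L_0^{-1})_{YX}=0$ and $(L_0^{-1})_{YR}=1$. Also $(L_0^{-1})_{XR}=0$, since R is not an ancestor of X. By (1) and Lemma 1, $\theta(L_t)=t/(L_0^{-1})_{XX}$. ∴

**Lemma 3:** If G is acyclic and a knot obstructs θ, there are two sub-models with the same Σ and different values of θ.

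**Proof.** Replace each double-headed arrow by a new latent parent of its endpoints. A sub-model of the new diagram gives a sub-model of G with the same Σ and θ, by absorbing the new variables into the errors. Add to the knot every latent parent of its members. The result **K** is an obstructing knot, and it is connected by the families of its own latent members.

Consequently the spaces $Z_H$, for latent H in **K**, together span all vectors on **K** that sum to zero. The inequalities

$$\omega_V:=\sum_{H\in\mathbf K\setminus\mathbf O}z^H_V>0\qquad(V\in\mathbf K')$$

therefore define a non-empty open set. Choose a generic z in it.

Take independent errors, with variance $\omega_V$ for V in **K′** and variance 1 outside **K**. Put $\xi=\sum_{V\in\mathbf K'}\varepsilon_V$, and give $\varepsilon_R$ variance $1-t^2\,\mathrm{Var}(\xi)$, which is positive for small t.

Let u be the indicator vector of the latent members of **K**. Then $\mathrm{Cov}(\varepsilon,\xi)=L_0u$, so $\mathrm{Cov}(L_0^{-1}\varepsilon,\xi)=u$. This vanishes on the measured variables. By (1),

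$$x=L_0^{-1}\varepsilon+t\,\xi\,L_0^{-1}e_R .$$

In the measured covariance the cross terms vanish, and the contribution of the second summand exactly offsets the reduction in $\mathrm{Var}(\varepsilon_R)$. So Σ does not depend on t, while θ = ct. Dividing the equations by their diagonal entries gives sub-models. ∴

For the next three lemmas G is acyclic. Given a sub-model and a knot **K** with root R, a **K-identity** is a vector $y=L^{\top}a$ such that y vanishes on the latent variables, a vanishes outside **K**, and $a_R=1$. It expresses the combination y·x of measured variables as the combination a·ε of errors in **K**. Necessarily $y_R=1$, and y vanishes outside the ancestors of R.

**Lemma 4:** Let y be a **K**-identity, where **K** has root R and does not obstruct θ.

(a) If θ is the coefficient on X → Y and R = Y, then $\theta=-y_X$.

(b) If θ is the total effect and R ≠ X is an ancestor of Y, then $\tau_R=-\sum_U y_U\tau_U$. Here $\tau_U=(L^{-1})_{UX}$, and the sum is over the measured proper ancestors of R.

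**Proof.** In (a), X appears in no equation of **K** except that of Y, so $y_X=L_{YX}$. In (b), X is not in **K**, so $y\cdot L^{-1}e_X=a_X=0$. ∴

Fix an order of the vertices in which parents precede children.

**Algorithm: Peel**

**Inputs:** G, a measured vertex R, and a positive definite matrix Σ.

**Output:** the final set **K**, and the coefficient vector y of the final linear form $Q_R$.

Start with **K** = **V** and $Q_W=x_W$ for each measured W. Repeat the following steps until **K** no longer changes.

1. Delete from **K** each vertex that has no directed path to R inside **K**.
2. For each measured W in **K**, use Σ to compute the residual of $Q_W$ on the forms $Q_U$ of the earlier measured members of **K**.
3. Replace **K** by the component of R under the links between its members, and discard the residuals of deleted vertices. For each remaining measured W, let $Q_W$ be the combination of the remaining residuals that has coefficient 1 on $x_W$ and 0 on the other measured members of **K**.

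**Lemma 5:** Peel returns the largest knot **K** with root R. The vector y is a rational function of Σ that is defined at every positive definite matrix. If Σ is the covariance matrix of a sub-model, then y is a **K**-identity in that sub-model.

**Proof.** Neither deletion removes a member of any knot with root R, and the final set is a knot.

At step 2, the coefficients of the forms $Q_W$ on the measured members of **K** form an identity matrix. So these forms are linearly independent, and the regressions are defined. The corresponding matrix for the residuals is unit triangular, as is each of its principal submatrices. Hence step 3 is defined and introduces no new denominator.

Now fix a sub-model. For measured W, let Λ(W) consist of W and the latent vertices that reach W by directed paths through latent vertices. Substituting their equations into that of W gives a form

$$\eta_W=x_W-(\text{a combination of measured parents of members of }\Lambda(W)),$$

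which is a combination of the errors in Λ(W). Both deletions retain the latent parents of retained vertices, so Λ(W) ⊆ **K** whenever W is in **K**.

I claim that the $Q_W$ and the $\eta_W$, for measured W in **K**, always span the same space. This is true initially. If W survives step 1, then $\eta_W$ involves no variable deleted in that step. The combination of surviving η's with coefficient 1 on $x_W$ and 0 on the other measured survivors is therefore the old $Q_W$. So step 1 preserves the claim.

The Q's are a unit lower triangular transform of the η's, so step 2 computes the residual of each $\eta_W$ on the earlier η's. Each Λ(W) is connected by links. Hence η's from different components involve disjoint sets of errors with no double-headed arrows between them, and they are uncorrelated. The residuals in the component of R thus span the same space as its η's. This proves the claim.

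It follows that $y=L^{\top}a$ with a supported on **K**. Since R has no child in **K**, $a_R=y_R=1$. ∴

**Proof of Theorem 1.** Assume (i). For a coefficient, Lemmas 4(a) and 5 give h. For a total effect, start from $\tau_X=1$ and apply Lemmas 4(b) and 5 to the other measured ancestors of Y in order. This proves (ii), which plainly implies (iv).

Assume (ii), and let S be the sample covariance matrix. Multiplying all errors by a constant leaves θ unchanged, so θ = h(Σ/tr Σ). The matrices of trace 1 with κ ≤ k form a compact set, on a neighbourhood of which h is Lipschitz. So h(S/tr S) has uniform error $O_P(N^{-1/2})$. This proves (iii).

If (i) fails, Lemma 3 contradicts (iv). Approximate its two sub-models by SEMs with diagram G. Their values of κ stay bounded and their values of θ stay apart, while for each fixed N their sample distributions become arbitrarily close in total variation. So (iii) fails too.

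To test (i), it suffices to inspect the largest knot at each measured root. The deletions in Peel take at most n rounds of O(n+m) steps for each root. ∴

The next lemma replaces the computed identity of Lemma 5 by one that is only bounded, but belongs to a tight knot. The knot may depend on the parameter values.

**Lemma 6:** Let G be acyclic, R measured, and M a SEM with κ(M) ≤ k. There is a tight knot **K** with root R and a **K**-identity y such that $\|y\|\le\sqrt k\,(1+\sqrt k)^{2^n}$.

**Proof.** Scale the errors so that the eigenvalues of Σ lie in [1,k]. Call a vector a *admissible* if it is supported on the ancestors of R, $a_R=1$, and $y=L^{\top}a$ vanishes on the latent variables. Let s(a) be the standard deviation of a·ε = y·x. Then ‖y‖ ≤ s(a).

For measured W, let $a^W$ be row W of $L^{-1}$, so that $L^{\top}a^W=e_W$ and $s(a^W)\le\sqrt k$. Start from the admissible vector $a^R$. Writing **K** for the current support, apply the following moves for as long as either is possible.

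*Move 1.* Suppose some W ≠ R in **K** has no child in **K**. Then $y_W=a_W\ne0$, so W is measured and $|a_W|\le s(a)$. Replace a by $a-a_Wa^W$. This removes W from the support and otherwise changes only proper ancestors of W. The new vector is admissible, and s grows by a factor of at most $1+\sqrt k$.

*Move 2.* Let $\mathbf K_1,\dots,\mathbf K_p$ be the components of **K** under double-headed arrows, with R in $\mathbf K_1$. Form a matrix with p rows and one column for each latent H:

$$F_{iH}=\sum_{V\in\mathbf K_i}a_VL_{VH}.$$

Its columns sum to zero. If its rank is less than p − 1, there is a non-zero ν with $\nu_1=0$ and $\nu^{\top}F=0$. Scale ν so that $\nu_j=1=\max_i|\nu_i|$ for some j. Multiply a by $1-\nu_i$ on each $\mathbf K_i$. The new vector is admissible and vanishes on $\mathbf K_j$. Errors in different components are uncorrelated, so s at most doubles.

Number the vertices 0,…,n−1 in the fixed order. Each move decreases the sum of $2^i$ over the vertices i in the support. So there are fewer than $2^n$ moves, which gives the stated bound.

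When the moves stop, every member of **K** other than R has a child in **K**. By acyclicity it has a directed path to R inside **K**. Also F has rank p − 1, so it has a non-zero minor of that order.

Each column of F is a linear combination of vectors $e_i-e_j$ with i and j in its support. By multilinearity, each column of the non-zero minor can be replaced by one such vector while keeping the minor non-zero. These p − 1 independent vectors describe a spanning tree on the components. Its edges come from distinct latent vertices H, and $F_{iH}\neq0$ implies that the family of H meets $\mathbf K_i$. Hence **K** is a tight knot. ∴

**Lemma 7:** In any path diagram, if condition (i) of Theorem 2 fails, then θ is not bounded.

**Proof.** Suppose first that a coefficient is exposed. Let μ reverse a cycle through Y. Take Ω = I, $L_{C\mu(C)}=1$ for each C, and all other entries of L zero. Then $L_{YY}=0$. Perturb $L_{YY}$ by δ², $L_{YX}$ by δ, and the other permitted entries by still smaller amounts. As δ → 0, Σ tends to I while $|L_{YX}/L_{YY}|\to\infty$.

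Suppose next that a total effect is exposed. Then there is a cycle $X\to C_1\to\dots\to C_p\to X$ such that $C_1$ has a directed path to Y avoiding X. Let $C_j$ be the last vertex of that path on the cycle. Take Ω = I and use the equations

$$x_{C_p}=\varepsilon_X,\qquad x_{C_{i-1}}-x_{C_i}=\varepsilon_{C_i}\quad(2\le i\le p),\qquad x_X=\varepsilon_{C_1}.$$

Give the path from $C_j$ to Y unit coefficients, and set every remaining variable equal to its error. In this system $(L^{-1})_{YX}=1$ and $(L^{-1})_{XX}=0$. So the total effect is unbounded among the SEMs approaching it.

Finally, suppose θ is not exposed and a tight knot **K** obstructs it in a reorientation. Use the matrices $L_t$. For each double-headed arrow inside **K**, take an independent standard Gaussian variable, add it at one endpoint, and subtract it at the other. This defines variables $\zeta_V$ for V in **K**, with sum zero.

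Put $\varepsilon_V=\zeta_V$ on **K′** and $\varepsilon_R=e+t\zeta_R$. Here e and the errors outside **K** are further independent standard Gaussian variables. By (1), x does not depend on t.

It remains to choose z so that Σ is positive definite. Take t = 0 and suppose y·x has variance zero, with y supported on **O**. Write $y=L_0^{\top}a$, so that a·ε has variance zero. Then a vanishes outside **K′**, and on **K** it satisfies the linear equations

- $a_R=0$;
- $a_U=a_V$ for every U ↔ V inside **K**;
- $a\cdot z^H=0$ for every latent H.

Choose links witnessing tightness, and take $z^H=e_U-e_V$ when the family of H supplies the link {U,V}. For that choice the equations force a = 0. They therefore do so for generic z. With Lemma 2, this gives systems with one positive definite Σ and with θ = ct for every real t. Approximating them by SEMs completes the proof. ∴

**Lemma 8:** If G has no latent variables and condition (i) of Theorem 2 holds, then $|\theta(M)|\le n!\,\kappa(M)^{(n-1)/2}$.

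**Proof.** Assume θ ≠ 0, and scale the errors so that the least eigenvalue of Σ is 1. Then $\Omega=L\Sigma L^{\top}\succeq LL^{\top}$. For a set **E** of equations and an equally large set **T** of variables, the Cauchy–Binet formula gives

$$|\det L_{\mathbf{ET}}|\le(\det\Omega_{\mathbf{EE}})^{1/2}. \tag{2}$$

A *state* consists of a set **E** of equations, a set **T** ⊆ **V** \ {Y} of |**E**| − 1 variables, and a bijection $\mu_0$ from the equations outside **E** to the variables outside **T** ∪ {Y}. Each $\mu_0(C)$ must appear in equation C. The value of the state is

$$q=\frac{|\det(L_{\mathbf{ET}}\mid f_{\mathbf E})|}{(\det\Omega_{\mathbf{EE}})^{1/2}}.$$

Start with **E** = **V** and **T** = **V** \ {Y}. By Lemma 1 and Cramer's rule, $q=|\theta|/(\det\Sigma)^{1/2}>0$. Apply the following moves for as long as either is possible.

*Move 1.* Suppose **E** splits into non-empty sets $\mathbf E_1,\mathbf E_2$ with no double-headed arrow between them. The denominator of q factors. Expand the numerator by Laplace's rule along this split, and take a term of largest absolute value. Label the parts so that this term is

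$$\pm\det(L_{\mathbf E_1\mathbf T_1}\mid f_{\mathbf E_1})\,\det L_{\mathbf E_2\mathbf T_2}.$$

Pass to $(\mathbf E_1,\mathbf T_1)$, and extend $\mu_0$ using a non-zero term of the second determinant. By (2), q falls by a factor of at most $\binom{|\mathbf E|}{|\mathbf E_1|}\le|\mathbf E|!/|\mathbf E_1|!$.

*Move 2.* Suppose the members of a non-empty set $\mathbf T_2\subseteq\mathbf T$ appear in at most $|\mathbf T_2|$ equations of **E**. Since q > 0, they appear in exactly that many. Call these equations $\mathbf E_2$, and let $\mathbf E_1,\mathbf T_1$ be the complements in **E** and **T**. The numerator of q now equals the absolute value of the single product displayed above.

The errors in $\mathbf E_1$, as linear forms in x, do not involve $\mathbf T_2$. Since Σ ⪰ I, for all vectors b and c,

$$\mathrm{Var}(b\cdot\varepsilon_{\mathbf E_1}+c\cdot\varepsilon_{\mathbf E_2})\ge\|L_{\mathbf E_2\mathbf T_2}^{\top}c\|^2 .$$

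Minimizing over b bounds the Schur complement of $\Omega_{\mathbf E_1\mathbf E_1}$ from below, and gives

$$\det\Omega_{\mathbf{EE}}\ge\det\Omega_{\mathbf E_1\mathbf E_1}\,(\det L_{\mathbf E_2\mathbf T_2})^2 .$$

So passing to $(\mathbf E_1,\mathbf T_1)$, with $\mu_0$ extended as before, does not decrease q.

At the final state, $q\ge|\theta|/(n!\,(\det\Sigma)^{1/2})$. Suppose X appears in no equation of **E** \ **B**. Then $f_{\mathbf E}$ is column X of L restricted to **E**, and (2) gives q ≤ 1. Since $\det\Sigma\le\kappa^{n-1}$, the bound follows.

Otherwise X appears in an equation C of **E** \ **B**. Also **E** meets **B**, since q > 0. I will construct an obstructing knot, contrary to hypothesis.

Put $V_0=Y$, and put $V_{i+1}=\mu_0(V_i)$ as long as equation $V_i$ is outside **E**. The map $\mu_0$ is injective and omits Y, so the $V_i$ are distinct. The sequence ends at some $R=V_p$ whose equation is in **E**, and no $V_i$ is in **T**.

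Let μ fix each $V_i$ and agree with $\mu_0$ on the other equations outside **E**. Because Move 2 is impossible, every non-empty subset of **T** appears in more equations of **E** than it has members. By Hall's theorem, μ can be completed by matching **E** \ {R} with **T**. This defines a reorientation.

In this reorientation **K** = **T** ∪ {R} is a knot with root R. It is connected because Move 1 is impossible. If **T′** is the set of members with no directed path to R inside **K**, then its members appear, within **E**, only in the equations solved for members of **T′**. So **T′** is empty because Move 2 is impossible. The path $V_p\to\dots\to V_0$ meets **K** only in R.

If θ is a coefficient, then **E** contains equation Y, so R = Y. The vertex μ(C) of **K** is X or a child of X other than Y. So **K** obstructs θ.

If θ is a total effect, then **K** contains a mediator, since μ preserves **B**. The root R descends from this mediator and is an ancestor of Y. So R is not an ancestor of X, and is itself a mediator. The vertex μ(C) is a descendant of X and is not a mediator. On its directed path to R inside **K**, consider the vertex just before the first mediator. It descends from X, is not a mediator, and appears in an equation of **B**. It must therefore be X. So **K** contains X and obstructs θ. ∴

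**Proof of Theorem 2.** Lemma 7 shows that (ii) implies (i). If G has no latent variables, Lemma 8 gives the converse. If G is acyclic, Lemmas 6 and 4(a) bound a coefficient. Lemmas 6 and 4(b) bound a total effect, by induction over the measured ancestors of Y.

Assume (ii). For N ≥ |**O**|, the sample covariance S about the known mean is almost surely positive definite. The distribution of the eigenvalues of $\Sigma^{-1}S$ does not depend on Σ. So there is a constant c such that κ(M) ≤ cκ(S) with probability at least 1 − α in every SEM. The bound on |θ| for k = cκ(S) gives the interval required by (iii).

For the remaining claims I follow Gleser and Hwang (1987). Suppose θ is not bounded. After scaling and passing to a subsequence, there are SEMs $M_j$ with $|\theta(M_j)|\to\infty$ and $\Sigma(M_j)\to\Sigma_0$, where $\Sigma_0$ is positive definite. For fixed N their sample distributions converge in total variation.

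Any interval J with coverage 1 − α therefore satisfies

$$\liminf_j P_{\Sigma_0}\big(\theta(M_j)\in J\big)\ge1-\alpha .$$

So with probability at least 1 − α under $\Sigma_0$, J contains infinitely many of these values and is infinite. Non-singular Gaussian distributions have the same null sets, so this event has positive probability in every SEM. With Lemma 7, this also proves the last assertion of the theorem. ∴

**Proof of Theorem 3.** By Theorem 2, unboundedness has a certificate that can be checked in polynomial time: either exposure to feedback, or a reorientation with an obstructing knot and its links. So the problem is in coNP.

For hardness I use the forbidden-pairs idea of Gabow, Maheshwari and Osterweil (1976). Given a formula in conjunctive normal form with p clauses, build a directed graph D on junctions $J_0=X,J_1,\dots,J_p=Y$. For each literal occurrence in clause i, add a path from $J_{i-1}$ to $J_i$. Give this path one new interior vertex for each occurrence of the complementary literal, and one more.

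For any two complementary occurrences, declare the corresponding two vertices a forbidden pair. These pairs are disjoint. The formula is satisfiable exactly when some path from X to Y contains no forbidden pair. Directions may be ignored here, since every simple path from X to Y follows them.

*Acyclic diagrams.* Measure all vertices of D and keep its arrows. For each forbidden pair, add a latent parent of both its members and of Y. For each unpaired vertex other than Y, add a latent parent of that vertex and of Y.

The vertex X is linked only to Y and to its own latent parent. So a knot obstructing the total effect has root Y and contains a directed path from X to Y. A tight knot with root Y cannot contain a forbidden pair, because all links at its two members come from one family. Conversely, a path with no forbidden pair is a tight knot, since its other vertices are linked to Y through distinct families. Thus the total effect is unbounded exactly when the formula is satisfiable.

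For a coefficient, add a measured vertex X′ with arrows to X and Y. It has no links, so a knot obstructs the coefficient on X′ → Y exactly when it has root Y and contains X. The same argument applies.

*Diagrams without latent variables.* Replace every arrow of D by a double-headed arrow. Add an arrow to Y from every other unpaired vertex. For each forbidden pair {P,P′}, add a vertex Q and the arrows

$$P\to Q\to P'\to P,\qquad P'\to Y .$$

The coefficient on X → Y equals the total effect, and neither is exposed. A reorientation reverses some of the triangles. Equation Q has no double-headed arrows, so it belongs to no knot with root Y.

If a triangle is not reversed, equation P is solved for P, whose only other appearance is in equation Q. If it is reversed, equation P′ is solved for Q, whose only other appearance is again in equation Q. In either case that equation cannot belong to a knot with root Y. The other equation of the pair is solved for P′, which is a parent of Y.

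So some reorientation has a knot with root Y containing X exactly when D has a path from X to Y with no forbidden pair. Again the target is unbounded exactly when the formula is satisfiable. ∴
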